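# VARAIYA'S ALGORITHM WITHOUT ERGODICITY: FINITE VARIATION AND NEARLY OPTIMAL TIME-VARYING CONTROLS FOR FINITE-STATE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Varaiya's algorithm for average cost control follows the equation $dc/dt=h(c)$, where $h$ is the minimized Hamiltonian. His convergence theorem requires a single ergodic class under every strategy. We study the same algorithm for any chain with $s$ states, compact control sets and continuous data. The optimality equations need not have a solution.

We prove that all components of $h(c(t))$ become nonincreasing once a single nondecreasing scalar function is subtracted. This function is bounded by $Cs^4$ times the initial spread of $h$, with $C$ an absolute constant. Consequently, the minimizing strategies generated after time $t$, sampled at a fixed rate and applied in succession, form a control whose average cost tends to the minimum as $t\to\infty$, from every initial state. Each of these strategies, used alone, can be far from optimal. We also bound the error of $h(c(t))$ by the error of its time averages, losing a factor of order $s$ which cannot be improved.

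The results hold as well for Euler steps of any fixed size less than one, with constants that depend on the step when it exceeds $1/2$.

## 1. Introduction

A controller observes the state $x_n$ of a finite Markov chain and picks a control $a_n$ from a compact set. The control determines a cost $k(x_n,a_n)$ and the law of $x_{n+1}$. The aim is to minimize

$$\limsup_{N\to\infty}\frac1N\,E\sum_{n=1}^{N}k(x_n,a_n).\tag{1.1}$$

Varaiya [1, Theorem 5.1] treated this problem by moving a dual variable $c(t)$ in the direction of the minimized Hamiltonian $h(c)$. He assumed that every stationary strategy has a single ergodic class. He proved that $c(t)$, after normalization, approaches the solutions of the optimality equation, and that the largest and smallest components of $h(c(t))$ converge monotonically to the minimum cost. These two numbers bracket the cost of the strategy that minimizes the Hamiltonian, so that strategy becomes nearly optimal.

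Without the assumption, the minimum cost is a vector $J^*$ and the two numbers need not meet. The optimality equations may have no solution [4], and the minimizing strategies may all be bad. The published estimates for multichain problems that we know of [3, 5, 6, 7] rest on a solution of those equations. They are discussed in Section 3.

We obtain three results for the unchanged algorithm, assuming neither ergodicity nor solvability.

The first, Theorem 3.1, extends Varaiya's monotonicity from the two extreme components of $h(c(t))$ to all of them, up to a scalar correction. The total correction is bounded in terms of $s$ and the initial spread of $h$ alone. Convergence of $h(c(t))$ to $J^*$ is a by-product. The second, Theorem 4.1, gives an error bound whose dependence on $s$ is of the best possible order. The third, Theorem 5.1, uses the finiteness of the correction to turn the output of the algorithm into nearly optimal time-varying controls.

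We do not determine the best power of $s$ in the first result; it lies between $1$ and $4$. Nor do we extend Varaiya's computable stopping rule or the strictness of his monotonicity. The longer proofs are given in the Appendix.

## 2. Problem Formulation

The states are $1,\dots,s$. In state $i$ the control is taken from a nonempty compact metric space $U(i)$, on which the transition probabilities $p_{ij}(\cdot)$ and the cost $k(i,\cdot)$ are continuous. Nothing else is assumed.

A strategy $u\in U=U(1)\times\dots\times U(s)$ has transition matrix $P(u)$ and cost vector $k(u)$. Put $Q(u)=P(u)-I$ and

$$J(u)=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}P(u)^nk(u)\in\mathbb R^s,\qquad J_i^*=\inf_{u\in U}J_i(u).$$

Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)'$. We write

$$\|x\|=\max_i|x_i|,\qquad \|x\|_+=\max\{0,x_1,\dots,x_s\}.$$

As in [1], the Hamiltonian is $H(c,u)=Q(u)c+k(u)$. Row $i$ involves only $a=u(i)$, so we also write $H_i(c,a)$ and $Q_i(a)$. Let

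$$h_i(c)=\min_{a\in U(i)}H_i(c,a),\qquad \bar h(c)=\max_i h_i(c),\qquad \underline h(c)=\min_i h_i(c),$$

and let $B(c)=\bar h(c)-\underline h(c)$. Call $u$ a *minimizer at* $c$ if $H(c,u)=h(c)$. For such a $u$,

$$h(\xi)-h(c)\le Q(u)(\xi-c)\quad\text{for all }\xi.\tag{2.1}$$

The function $h$ is Lipschitz and is unchanged when a multiple of $\mathbf 1$ is added to $c$. For $0<\alpha\le1$, the map $c\mapsto c+\alpha h(c)$ preserves order and commutes with such additions. It is therefore nonexpansive for $\|\cdot\|$.

The following facts are in substance known [9, 10]. A proof is included in the Appendix.

**Lemma 2.1**

(i) $Q(u)J^*\ge0$ for all $u\in U$.

(ii) For every $\varepsilon>0$ there are vectors $\xi,\xi'$ and $\gamma\le J^*+\varepsilon\mathbf 1$ such that $h(\xi)\ge J^*-\varepsilon\mathbf 1$ and $h(\xi'+\tau\gamma)\le\gamma$ for all $\tau\ge0$.

(iii) If $x_1=i$, then (1.1) is at least $J_i^*$ for every control, including those that depend on the whole past.

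## 3. The Algorithm

The algorithm is a form of value iteration. For finite control sets, Schweitzer and Federgruen [3] determined its asymptotic behavior and proved geometric convergence, with constants depending on the model. Also for finite control sets, Lee and Ryu [5] bounded the residual of the relaxed iteration by $O(n^{-1/2})$ after a model-dependent delay. Zurek and Chen [6] obtained $O(1/n)$ for an anchored two-phase scheme. Both bounds involve the distance to a solution of the multichain optimality equations. Wang and Atia [7] adapted the latter scheme to robust models with compact uncertainty sets, assuming that such a solution exists.

When no solution exists, the theory of averaged nonexpansive maps [8] still identifies the limit of the norm of the residual, and the time averages still converge [9, 10]. Neither fact controls the variation of the individual components; see Example 3.1.

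Fix $c_0\in\mathbb R^s$ and $0\le\alpha<1$. For $\alpha=0$, let $\mathcal T=[0,\infty)$ and let $c(t)$ solve

$$\frac{dc}{dt}=h(c),\qquad c(0)=c_0.\tag{3.1}$$

Equation (5.5) of [1] differs from (3.1) by a multiple of $\mathbf 1$. The two equations produce the same $h(c(t))$ and the same minimizers.

For $\alpha>0$, let $\mathcal T=\{0,\alpha,2\alpha,\dots\}$ and

$$c_{n+1}=c_n+\alpha h(c_n).\tag{3.2}$$

Define $c(t)$ by linear interpolation of $c(n\alpha)=c_n$.

In both cases let $v(t)$ be the right derivative of $c(t)$, so that $v(t)=h(c(t))$ for $t\in\mathcal T$. Put

$$\sigma=s\max\Big\{1,\frac{\alpha}{1-\alpha}\Big\}.$$

Thus $\sigma=s$ for $\alpha\le1/2$. Since $h$ is Lipschitz, the functions $c$ and $v$ obtained from (3.2) converge to those of (3.1) as $\alpha\to0$, uniformly on bounded intervals.

**Lemma 3.1** If $h(\xi+\tau\gamma)\le\gamma$ for all $\tau\ge0$, then

$$c(t)\le\xi+t\gamma+\|c_0-\xi\|\mathbf 1.$$

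If $h(\xi+\tau\gamma)\ge\gamma$ for all $\tau\ge 0$, then $c(t)\ge\xi+t\gamma-\|c_0-\xi\|\mathbf 1$. Consequently $c(t)/t\to J^*$.

*Proof* For $\alpha>0$ the inequalities follow by induction, because $c\mapsto c+\alpha h(c)$ preserves order. For $\alpha=0$, pass to the limit. Now use Lemma 2.1(ii). Apply the first inequality to $(\xi',\gamma)$ and the second to $(\xi,J^*-\varepsilon\mathbf 1)$, as Lemma 2.1(i) permits. Then let $\varepsilon\to0$. □

For $\alpha>0$ write

$$v_n=h(c_n),\qquad d_n=v_n-v_{n-1},\qquad Z_n=\|d_n\|_+.$$

Let $P_n=I+\alpha Q(u_n)$, where $u_n$ is a minimizer at $c_n$. This matrix is stochastic, and its diagonal entries are at least $1-\alpha$.

**Lemma 3.2** Let $\alpha>0$. For all $m,n\ge0$,

$$c_{m+1}-c_{n+1}\le P_n(c_m-c_n).\tag{3.3}$$

In particular,

$$v_{n+1}\le P_nv_n\quad(n\ge0),\qquad v_n\ge P_nv_{n-1}\quad(n\ge1).\tag{3.4}$$

Hence $\bar h(c_n)$ and $Z_n$ are nonincreasing, and $\underline h(c_n)$ is nondecreasing.

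*Proof* Inequality (3.3) follows from (2.1) with $c=c_n$ and $\xi=c_m$. The choices $m=n\pm1$ give (3.4), and subtraction gives $d_{n+1}\le P_nd_n$. □

The intermediate components of $v$ can rise and fall. We measure their rises by

$$\rho(t)=\sup\sum_j\|v(t_j)-v(t_{j-1})\|_+,$$

where the supremum is over finite partitions of $[0,t]$. This is finite because $v$ is locally Lipschitz or a step function. Since $\|\cdot\|_+$ is subadditive, $\rho(t')-\rho(t)$ is the same supremum over $[t,t']$. Therefore $\rho$ is nondecreasing and

$$\text{every component of }v(t)-\rho(t)\mathbf 1\text{ is nonincreasing.}\tag{3.5}$$

For $\alpha>0$ we have simply $\rho(t)=\sum_{1\le n\le t/\alpha}Z_n$.

**Theorem 3.1** Let $0\le\alpha<1$ and $c_0\in\mathbb R^s$.

(i) There is an absolute constant $C$ such that

$$\rho(\infty)\le C\sigma^2s^2B(c_0).\tag{3.6}$$

Each component of $v$ thus has total variation at most $(2C\sigma^2s^2+1)B(c_0)$ on $[0,\infty)$.

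(ii) For every state $i$,

$$\frac{dv_i}{dt}\le\frac{41\,\sigma B(c_0)}{t}.\tag{3.7}$$

For $\alpha=0$ this holds for almost every $t>0$. For $\alpha>0$ it holds for every positive $t\in\mathcal T$, with the left side read as $[v_i(t)-v_i(t-\alpha)]/\alpha$.

(iii) $v(t)\to J^*$. Along $\mathcal T$, the functions $\bar h(c(t))$ and $\underline h(c(t))$ converge monotonically to $\max_iJ_i^*$ and $\min_iJ_i^*$.

The proof is in the Appendix. The right side of (3.7) is not integrable, so (i) needs a further argument. Both parts use (2.1), which expresses the concavity of $h$. The next example shows that nonexpansiveness would not suffice.

**Example 3.1** Let $\varphi(x)=(x+\sin x)/2$, and replace $h$ by the function

$$(\xi_1,\xi_2,\xi_3)\mapsto\big(0,\ 1,\ \xi_1+\varphi(\xi_2-\xi_1)-\xi_3\big).$$

The map $c\mapsto c+h(c)$ still preserves order and commutes with adding constants. The solution of (3.1) starting at $0$ satisfies $c(t)/t\to(0,1,\frac12)'$. However $dv_3/dt=(1+\cos t)/2-v_3$, so $v_3$ oscillates forever.

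## 4. Bounds

Measure the accuracy of the time averages by

$$\Delta(t)=\max_{0\le\tau\le t}\|c(\tau)-c_0-\tau J^*\|.$$

By Lemma 3.1, $\Delta(t)=o(t)$. Clearly $\Delta(t)\le\int_0^t\|v(\tau)-J^*\|\,d\tau$. The next result, also proved in the Appendix, is a converse.

**Theorem 4.1** For $0\le\alpha<1$ and every positive $t\in\mathcal T$,

$$\|h(c(t))-J^*\|\le6000\,\sigma\,\frac{\Delta(2t)}{t}.\tag{4.1}$$

In particular, for $0<p<1$, we have $h(c(t))-J^*=O(t^{-p})$ along $\mathcal T$ if and only if $c(t)/t-J^*=O(t^{-p})$. The numerical constants have not been optimized, but the factor $s$ is needed.

**Example 4.1** Let $\alpha=0$ and $s\ge3$. Take one control per state, zero costs, and a deterministic move from $j$ to $j+1$ modulo $s$. Then $J^*=0$. With $\omega=\exp(2\pi\sqrt{-1}/s)$ and $\lambda=\omega-1$, equation (3.1) has the solution

$$c_j(t)=\operatorname{Re}(\omega^je^{\lambda t}).$$

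Here $|\lambda|=2\sin(\pi/s)$, $\operatorname{Re}\lambda=-2\sin^2(\pi/s)$, $\Delta\le2$ and $B(c(0))\le2|\lambda|$. Also $\max_j\operatorname{Re}(A\omega^j)\ge|A|\cos(\pi/s)$ for every complex $A$. At $t=1/|\operatorname{Re}\lambda|$ we obtain

$$\frac{t\|v(t)\|}{\Delta(2t)}\ge\frac{\cot(\pi/s)}{2e},\qquad \frac{t\max_j\dot v_j(t)}{B(c(0))}\ge\frac{\cot(\pi/s)}{2e}.$$

So (3.7) and (4.1) have the best possible order in $s$, even for irreducible chains. Integrating $\max_j\dot v_j$ gives $\rho(\infty)\ge\frac12\cot(\pi/s)B(c(0))$. Hence the coefficient in (3.6) must grow at least linearly in $s$.

The conclusion of [1] about the dual variable takes the following form.

**Corollary 4.1** If $y(t)=c(t)-tJ^*$ is bounded, then it converges. Its limit $y^*$ satisfies $\lim_{\tau\to\infty}h(y^*+\tau J^*)=J^*$.

*Proof* Let $y(t_m)\to y^*$, where $t_m\in\mathcal T$ and $t_m\to\infty$. By Lemma 2.1(i), $h(y^*+\tau J^*)$ is nondecreasing in $\tau$. By Theorem 3.1(iii) and the Lipschitz property, it tends to $J^*$ along $t_m$. It is therefore at most $J^*$ for all $\tau$.

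Lemma 3.1, applied from time $t_m$, gives $y(t)\le y^*+\|y(t_m)-y^*\|\mathbf 1$ for $t\ge t_m$. Any two limit points along $\mathcal T$ thus dominate each other, and so they coincide. For $\alpha>0$, interpolation gives convergence for all $t$. □

Under Varaiya's assumption, $J^*$ is a multiple of $\mathbf 1$ and $h(\xi)=J^*$ has a solution [1, Theorem 3.2]. Lemma 3.1 then shows that $y(t)$ is bounded. Its limit is an optimal dual variable in the sense of [1].

## 5. Strategies

Accurate values of $h(c(t))$ do not make the minimizer at $c(t)$ a good strategy.

**Example 5.1** Let state 2 be absorbing with cost 1. In state 1 let $a\in[0,1]$, $p_{12}(a)=a^2$ and $k(1,a)=-2a$. The control $a=0$ has average cost 0, and every $a>0$ has average cost 1. Thus $J^*=(0,1)'$.

Run (3.1) from $(0,1)'$ and put $z(t)=c_2(t)-c_1(t)$. The unique minimizer is $a=1/z$, and $h_1=-1/z$. Hence $\dot z=1+1/z$ and $1+t\le z\le1+2t$. Every minimizer generated by the algorithm has the worst possible average cost. Moreover $c(t)-tJ^*$ is unbounded.

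In this example the probabilities $z(t)^{-2}$ of leaving state 1 are integrable in $t$. This suggests using each minimizer once and then passing to a later one. Controls of this kind are known to be optimal under ergodicity conditions [11, Chapter 3]. Theorem 3.1(i) justifies them in general. Finite variation plays a role here similar to its role in the construction of Mertens and Neyman [12] for stochastic games.

**Theorem 5.1** Let $0\le\alpha<1$ and $t,\delta\in\mathcal T$ with $\delta>0$. For $n\ge1$ let $u^n$ be any minimizer at $c(t+n\delta)$. Start the chain at $x_1=i$ and use $a_n=u^n(x_n)$. Then

$$J_i^*\le\limsup_{N\to\infty}\frac1N\,E\sum_{n=1}^Nk(x_n,a_n)\le h_i(c(t))+\Big(1+\frac1\delta\Big)\big[\rho(\infty)-\rho(t)\big].\tag{5.1}$$

For fixed $\delta$, the right side tends to $J_i^*$ as $t\to\infty$.

*Proof* The first inequality is Lemma 2.1(iii), and the last assertion follows from Theorem 3.1.

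Put $t_n=t+n\delta$. Let the row vector $\mu_n$ be the law of $x_n$, so that $\mu_{n+1}=\mu_nP(u^n)$. By Lemma 2.1(i), $\mu_nJ^*$ is nondecreasing. Call its limit $\lambda$.

We first show that the average cost is at most $\lambda$. Let $y_n=c(t_n)-t_nJ^*$. By Lemma 2.1(i),

$$k(u^n)=v(t_n)-Q(u^n)c(t_n)\le v(t_n)-Q(u^n)y_n.$$

Therefore

$$\mu_nk(u^n)\le\mu_nv(t_n)+(\mu_ny_n-\mu_{n+1}y_{n+1})+\mu_{n+1}(y_{n+1}-y_n).$$

Since $v(\tau)\to J^*$, the first term tends to $\lambda$, the last tends to 0, and $y_n/n\to0$. Averaging over $n$ proves the claim.

To bound $\lambda$, put

$$\phi_n=\frac1\delta\int_{t_{n-1}}^{t_n}[v(\tau)-\rho(\tau)\mathbf 1]\,d\tau.$$

By (3.5), $\phi_{n+1}\le\phi_n$ and $\phi_1\le v(t)-\rho(t)\mathbf 1$. By Theorem 3.1, $\phi_n\to J^*-\rho(\infty)\mathbf 1$.

Apply (2.1) with $c=c(t_n)$ and $\xi=c(t_{n-1})$. Since $Q(u^n)\mathbf 1=0$, this gives

$$\delta\,Q(u^n)\phi_n\le v(t_n)-v(t_{n-1})\le[\rho(t_n)-\rho(t_{n-1})]\mathbf 1.$$

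Hence

$$\mu_{n+1}\phi_{n+1}\le\mu_nP(u^n)\phi_n\le\mu_n\phi_n+\frac{\rho(t_n)-\rho(t_{n-1})}{\delta}.$$

Summing over $n\ge1$ yields

$$\lambda-\rho(\infty)\le v_i(t)-\rho(t)+\frac{\rho(\infty)-\rho(t)}{\delta},$$

which proves (5.1). □

If $J^*$ is a multiple of $\mathbf 1$, then $\lambda=J_i^*$ and the control is exactly optimal for every $t$. In general exact optimality is impossible, as a standard example shows. Let states 2 and 3 be absorbing with costs 0 and 1. In state 1 let the cost be 1, with $p_{12}=a$, $p_{13}=a^2$ and $0\le a\le\frac12$. Then $J_1^*=0$. But any control that can leave state 1 reaches state 3 with positive probability, so no control has average cost 0.

## Appendix: Proofs of Lemma 2.1 and Theorems 3.1, 4.1

*Proof of Lemma 2.1* We use the multichain theorem for finite control sets [2, Section 9.1]. It states that for any product $F\subset U$ of nonempty finite sets there are $u^F\in F$ and $\xi^F\in\mathbb R^s$ such that $\gamma^F=J(u^F)$ satisfies

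$$\gamma^F\le J(u),\qquad Q(u)\gamma^F\ge0,\qquad H(\xi^F,u)\ge\gamma^F\qquad(u\in F),$$

with equality throughout for $u=u^F$.

Given $\varepsilon>0$ and $u\in U$, choose $F$ containing $u$ and, for each $i$, a strategy whose cost from $i$ is at most $J_i^*+\varepsilon$. Then $J^*\le\gamma^F\le J^*+\varepsilon\mathbf 1$. It follows that $Q(u)J^*\ge-\varepsilon\mathbf 1$, which proves (i). Also

$$h(\xi^F+\tau\gamma^F)\le H(\xi^F+\tau\gamma^F,u^F)=\gamma^F,$$

which provides $\xi'$ and $\gamma$ in (ii).

To find $\xi$, let $K\subset\mathbb R^{s+1}$ be the convex hull of the points

$$\big(Q_i(a),\ k(i,a)-J_i^*\big),\qquad 1\le i\le s,\quad a\in U(i).$$

This set is compact. Suppose $(0,r)\in K$. Write it as a finite convex combination, and choose $F$ containing the controls that occur. Then $r$ is the same combination of the numbers $H_i(\xi^F,a)-J_i^*$, so $r\ge0$.

Thus $K$ can be strictly separated from $\{0\}\times(-\infty,-\varepsilon]$. There are $\xi$ and $\lambda\ge0$ such that

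$$Q_i(a)\xi+\lambda[k(i,a)-J_i^*]>-\lambda\varepsilon\quad\text{for all }i,a.$$

At a state where $\xi_i$ is largest we have $Q_i(a)\xi\le0$, so $\lambda\ne0$. Scaling to $\lambda=1$ completes (ii).

Finally, under any control, (i) gives $EJ^*_{x_n}\ge J_i^*$. Then (ii) gives

$$Ek(x_n,a_n)\ge J_i^*-\varepsilon+E\xi_{x_n}-E\xi_{x_{n+1}}.$$

Averaging and letting $\varepsilon\to0$ proves (iii). □

In Lemmas A1–A5 we take $0<\alpha<1$. The first lemma is the main tool. It uses the fact that the upper envelope of $s$ lines has at most $s$ pieces. A related count of the sides of a polygon underlies the eigenvalue bounds of Dmitriev and Dynkin [13]. For chains without control, the closest relative of (3.7) known to us is the steepest increase property of phase-type densities, conjectured by O'Cinneide and proved by Yao [14].

**Lemma A1** Let $P_1,\dots,P_{N-1}$ be any $s\times s$ stochastic matrices with diagonal entries at least $1-\alpha$. Let the vectors $y_0,\dots,y_N$ and $f_1,\dots,f_N$ satisfy

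(a) $f_{n+1}-\beta y_{n+1}\le P_n(f_n-\beta y_n)$ for $1\le n<N$ and $0\le\beta\le1$;

(b) $0\le y_n\le R\mathbf 1$ for $0\le n\le N$;

(c) $f_n\le y_n-y_{n-1}$ for $1\le n\le N$.

Then $f_N\le(41\sigma R/N)\mathbf 1$.

*Proof* Put

$$\ell_{n,j}(\beta)=f_{n,j}-\beta y_{n,j},\qquad\psi_n(\beta)=\max_j\ell_{n,j}(\beta),\qquad z_n=\psi_n(0).$$

By (a), $\psi_{n+1}\le\psi_n$ on $[0,1]$. By (b), $z_n-\beta R\le\psi_n(\beta)\le z_n$.

Let $M$ maximize $nz_n$ over $1\le n\le N$, and put $\zeta=z_M$. It suffices to show that $M\zeta\le41\sigma R$. We may suppose $\zeta>0$. By (b) and (c), $\zeta\le R$.

Put $m=\lceil M/2\rceil$ and $b=\zeta/(2R)\le1/2$. The choice of $M$ gives $z_m\le2\zeta$. For $n\le M$ we also have $\psi_n\ge\psi_M\ge\zeta/2$ on $[0,b]$.

Fix $n$ with $m\le n<M$, and let $D=\psi_n-\psi_{n+1}$. Divide $[0,b]$ into at most $s$ intervals, on each of which $\psi_{n+1}$ equals one line $\ell_{n+1,j}$. On such an interval $I$ put $G=\psi_n-\ell_{n,j}\ge0$. By (a) and the bound on the diagonal,

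$$\psi_{n+1}=\ell_{n+1,j}\le\psi_n-(1-\alpha)G.$$

Thus $0\le G\le D/(1-\alpha)$, and so

$$|\ell_{n,j}-\ell_{n+1,j}|=|D-G|\le\frac\sigma s\,D\quad\text{on }I.\tag{A1}$$

The function $\ell_{n,j}-\ell_{n+1,j}$ is affine. By (c) and (b), its slope satisfies

$$y_{n+1,j}-y_{n,j}\ge f_{n+1,j}\ge\ell_{n+1,j}(\beta)\ge\zeta/2\qquad(\beta\in I).$$

The absolute value of an affine function of slope $\kappa$ has integral at least $|\kappa||I|^2/4$ over $I$. Moreover $\sum_I|I|^2\ge b^2/s$. Hence (A1) gives

$$\int_0^b(\psi_n-\psi_{n+1})\,d\beta\ge\frac{\zeta b^2}{8\sigma}.$$

Summing over $m\le n<M$, we obtain

$$(M-m)\frac{\zeta b^2}{8\sigma}\le\int_0^b(\psi_m-\psi_M)\,d\beta\le\int_0^b(\zeta+\beta R)\,d\beta=\frac54\,b\zeta.$$

Therefore $(M-m)\zeta\le20\sigma R$. Since $M\le2(M-m)+1$ and $\zeta\le R$, the result follows. □

**Corollary A1** $Z_n\le41\sigma B(c_0)/n$ for all $n\ge1$.

*Proof* We have $d_n-\beta v_n=(1-\beta)v_n-v_{n-1}$. Hence (3.4) gives

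$$d_{n+1}-\beta v_{n+1}\le P_n(d_n-\beta v_n),\qquad n\ge1,\quad0\le\beta\le1.\tag{A2}$$

Apply Lemma A1 with $f_n=d_n$, $y_n=v_n-\underline h(c_0)\mathbf 1$ and $R=B(c_0)$. Condition (b) holds by Lemma 3.2. □

When $J^*$ is not constant, the spread of $v_n$ does not tend to zero. The next lemma replaces the spread by the distance to an arbitrary vector.

**Lemma A2** Let $p\ge0$ and $L\ge1$ be integers, and let $\gamma\in\mathbb R^s$. If $\|v_n-\gamma\|\le W$ for $p\le n<p+2L$, then $Z_n\le166\sigma W/L$ for all $n\ge p+L$.

*Proof* Let $A_n=(c_{n+L}-c_n)/(\alpha L)$, which is the average of $v_n,\dots,v_{n+L-1}$. By (3.3) with $m=n+L$,

$$A_{n+1}\le P_nA_n.\tag{A3}$$

Put

$$y_n=v_n-A_n+2W\mathbf 1\quad(p\le n\le p+L),\qquad f_n=d_n-\frac{2W}{L}\mathbf 1\quad(p<n\le p+L).$$

We check the conditions of Lemma A1, with indices shifted by $p$ and with $N=L$. Condition (a) follows by adding $\beta$ times (A3) to (A2). Condition (b) holds with $R=4W$. Condition (c) holds because

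$$y_n-y_{n-1}=d_n-\frac{v_{n+L-1}-v_{n-1}}{L}\ge f_n.$$

Hence $Z_{p+L}\le(164\sigma+2)W/L$. Finally, $Z_n$ is nonincreasing. □

We combine this one-sided bound with the classical interpolation argument of Landau.

**Lemma A3** Let $\gamma\in\mathbb R^s$, and suppose that $\|c_n-c_0-n\alpha\gamma\|\le\epsilon$ for $0\le n\le N$. Then

$$\min\{n,N-n\}\,\|v_n-\gamma\|\le6000\,\sigma\epsilon/\alpha,\qquad0\le n\le N.\tag{A4}$$

If $N=4L$ with $L\ge1$, then also

$$Z_{2L}\le10^6\,\frac{\sigma^2\epsilon}{\alpha L^2}.\tag{A5}$$

*Proof* Put $w_n=v_n-\gamma$, $r(n)=\min\{n,N-n\}$ and $\Lambda=2\epsilon/\alpha$. Every sum of consecutive $w_n$ with indices in $[0,N-1]$ has norm at most $\Lambda$.

Choose $n\in[0,N]$ maximizing $r(n)\|w_n\|$, and write $r=r(n)$ and $W=\|w_n\|$. We may suppose $rW>0$. Then $n<N$, so $W\le\Lambda$. Put $l=\lfloor r/4\rfloor$. If $l=0$, then $rW\le3\Lambda$ and (A4) holds.

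Suppose $l\ge1$. For $n-2l\le m<n$ we have $r(m)\ge r/2$, and hence $\|w_m\|\le2W$. By Lemma A2,

$$Z_m\le\kappa:=332\sigma W/l\qquad(m\ge n-l).$$

Let $q=\lceil l/(332\sigma)\rceil$, so that $1\le q\le l$. For $0\le j<q$,

$$w_{n+j}-j\kappa\mathbf 1\le w_n\le w_{n-j}+j\kappa\mathbf 1,$$

and all these indices lie in $[0,N-1]$. Averaging over $j$ gives

$$W\le\frac\Lambda q+\frac{(q-1)\kappa}{2}\le\frac\Lambda q+\frac W2.$$

Thus $lW\le664\sigma\Lambda$, and $rW\le(4l+3)W\le2659\sigma\Lambda$. This proves (A4).

If $N=4L$, then (A4) gives $\|w_n\|\le6000\sigma\epsilon/(\alpha L)$ for $L\le n<3L$. Lemma A2 with $p=L$ now yields (A5). □

To sum (A5) over $L$ we need a suitable $\gamma$ for each horizon. Discounted costs provide one. For $\theta\ge0$ consider the map

$$g\mapsto\frac{\theta g+h(c_0+\theta g)}{1+\theta}=\min_{u\in U}\frac{\theta P(u)g+H(c_0,u)}{1+\theta}.$$

It is an order-preserving contraction, and it maps the box $[\underline h(c_0),\bar h(c_0)]^s$ into itself. Let $g_n$ be its fixed point for $\theta=\theta_n=n\alpha$. Then $g_n$ lies in this box and

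$$g_n=h(c_0+\theta_ng_n).\tag{A6}$$

In particular $g_0=h(c_0)$. Put $\eta_n=\|g_n-g_{n-1}\|$.

**Lemma A4** $\sum_{n\ge1}\eta_n\le2s^2B(c_0)$.

*Proof* Suppose that $\|g_{n+1}-g_n\|_+$ is positive and is attained at state $i$. We claim that $g_{n,i}\ge g_{m,i}$ for every $m<n$.

Let $Q=Q(u)$, where $u$ is a minimizer at $c_0+\theta_ng_n$, and put

$$x=\frac{g_{n+1}-g_n}{\theta_{n+1}-\theta_n},\qquad w=\frac{g_n-g_m}{\theta_n-\theta_m}.$$

Apply (2.1) with $\xi=c_0+\theta_{n+1}g_{n+1}$ and with $\xi=c_0+\theta_mg_m$. By (A6), the two inequalities read

$$(I-\theta_{n+1}Q)x\le Qg_n\le(I-\theta_mQ)w.$$

The matrix $\Pi=(I-\theta_mQ)^{-1}$ is stochastic. Multiplying by it gives

$$w\ge x-(\theta_{n+1}-\theta_m)\Pi Qx.$$

Now $\Pi Q$ equals $Q$ if $m=0$, and equals $(\Pi-I)/\theta_m$ otherwise. In either case it has zero row sums and nonnegative off-diagonal entries. Since $x$ is largest at $i$, we have $(\Pi Qx)_i\le0$. Hence $w_i\ge x_i>0$, which proves the claim.

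It follows that $\sum_j\max_{m\le n}g_{m,j}$ increases by at least $\|g_{n+1}-g_n\|_+$ when $n$ increases by one. Its total increase is at most $(s-1)B(c_0)$. Each component of $g_n$ therefore has total variation at most $2(s-1)B(c_0)+B(c_0)$. Summing over the components completes the proof. □

The following comparison of discounted and finite horizon costs uses an argument of Neyman [15].

**Lemma A5** For $0\le n\le N$,

$$\|c_n-c_0-n\alpha g_N\|\le\alpha\sum_{j=1}^Nj\eta_j.$$

*Proof* By (A6), the nonexpansive map $c\mapsto c+\alpha h(c)$ sends $c_0+n\alpha g_n$ to $c_0+(n+1)\alpha g_n$. It also sends $c_n$ to $c_{n+1}$. Hence

$$\|c_{n+1}-c_0-(n+1)\alpha g_{n+1}\|\le\|c_n-c_0-n\alpha g_n\|+(n+1)\alpha\eta_{n+1}.$$

By induction, $\|c_n-c_0-n\alpha g_n\|\le\alpha\sum_{j\le n}j\eta_j$. It remains to add the bound $n\alpha\|g_N-g_n\|\le\alpha\sum_{n<j\le N}j\eta_j$. □

*Proof of Theorem 3.1* First let $\alpha>0$. Part (ii) is Corollary A1. By Lemma A5 and (A5) with $\gamma=g_{4L}$,

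$$Z_{2L}\le\frac{10^6\sigma^2}{L^2}\sum_{j=1}^{4L}j\eta_j.$$

For $j\ge1$ we have $\sum_{L\ge j/4}L^{-2}\le8/j$. Lemma A4 therefore gives

$$\sum_{L\ge1}Z_{2L}\le8\cdot10^6\,\sigma^2\sum_{j\ge1}\eta_j\le16\cdot10^6\,\sigma^2s^2B(c_0).$$

Since $Z_1\le B(c_0)$ and $Z_{2L+1}\le Z_{2L}$, inequality (3.6) holds with $C=4\cdot10^7$.

Now let $\alpha\to0$, recalling that $\sigma=s$ for $\alpha\le1/2$. Each finite sum in the definition of $\rho$ passes to the limit, so (3.6) holds for $\alpha=0$. The monotonicity of $\bar h$ and $\underline h$ in Lemma 3.2 also passes to the limit. Summing Corollary A1 over $t/\alpha<n\le t'/\alpha$ gives, in the limit,

$$v(t')-v(t)\le41\,sB(c_0)\log(t'/t)\,\mathbf 1,\qquad0<t<t'.$$

As $v$ is locally Lipschitz, (3.7) follows.

For every $\alpha\in[0,1)$, each component of $v$ stays in an interval of length $B(c_0)$ and rises by at most $\rho(\infty)$ in total. Its variation is therefore at most $2\rho(\infty)+B(c_0)$. In particular $v(t)$ converges. Its limit equals that of $c(t)/t$, which is $J^*$ by Lemma 3.1. □

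*Proof of Theorem 4.1* For $\alpha>0$ and $t=n\alpha$, apply (A4) with $N=2n$, $\gamma=J^*$ and $\epsilon=\Delta(2t)$. The case $\alpha=0$ follows by letting the step tend to zero with $n=\lfloor t/\alpha\rfloor$. □
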